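# How many features can a kernel Bayes classifier use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every feature carries some information, a classifier must use an increasing number of them in order to approach the Bayes error rate. We determine how fast that number can grow with sample size, $n$, for the product-kernel approximation to the Bayes rule, when the features are independent and the populations differ in location. There are exactly three cases. For each kernel there is one noise distribution, unique up to scale, for which any $o(n)$ features can be used. It is the normal distribution for the Epanechnikov and Gaussian kernels, and the logistic distribution for the triangular and Laplace kernels. For other distributions that solve a certain convolution equation the limit is an explicit multiple of $\log n$. For all the rest it is $o(\log n)$, whatever the bandwidth. In consequence, merely changing the kernel can turn a polynomial convergence rate into a logarithmic one.

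KEYWORDS. Bandwidth, Bayes rule, characterisation of distributions, curse of dimensionality, kernel methods, logistic distribution.

SHORT TITLE. Features for a kernel classifier.

## 1 Introduction

Suppose two populations generate vectors with independent components, which have a symmetric density $\phi$ in the first population and densities $\phi(\cdot+\nu_k)$ in the second, where $\sum_k\nu_k^2<\infty$. Perfect classification is then impossible, and no finite set of features is enough for optimal classification.

Chatterjee and Hall (2009) proposed treating such problems by substituting product-kernel density estimators into the Bayes rule, adjoining features one at a time. Their theory takes the bandwidths to converge to zero and the number, $q$, of features to be $o(\log n)$. Their motivation, however, is that many features, or all of them, are useful. This prompts the question of whether the logarithmic restriction belongs to the proof or to the classifier.

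The curse of dimensionality for density estimation does not settle the matter. A classifier needs only the sign of a log-likelihood ratio, and very poor density estimators can get that sign right. We must therefore consider bandwidths that stay fixed or diverge, and dimensions so large that the estimators are far from their expected values.

We give an answer that covers all these possibilities. Usually $q=o(\log n)$ is necessary as well as sufficient. There are two kinds of exception, each described by an equation linking $\phi$ to the kernel. One raises the limit to a constant multiple of $\log n$, and the other raises it to $o(n)$. The answer does not depend on the $\nu_k$'s. All three cases arise within a single classical family. With the Laplace kernel and $\phi\propto\operatorname{sech}^\beta$, the limit is $o(\log n)$ for $\beta<2$, $o(n)$ for $\beta=2$, and a multiple of $\log n$ for $\beta>2$.

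The closest earlier work is of two types. In fixed dimension, Ghosh and Chaudhuri (2004) found that, with equal priors, very large bandwidths lead to a linear rule which can be optimal in location models; see Hall and Kang (2005) for small bandwidths. In dimension proportional to $\log n$, Biroli and Mézard (2024) located the point at which a kernel density estimator ceases to obey the law of large numbers, and our constant $D(h)$ is the product-kernel form of their threshold. In the same regime Zavatone-Veth and Pehlevan (2024) argued that kernel regression on a sphere rescales the argument of a single-index function. These papers do not give necessary conditions for attaining the Bayes error rate.

Other related contributions include logarithmic lower bounds for kernel regression in infinite dimensions (Chowdhury and Chaudhuri (2020)), and a contrast between linear and nearest-neighbour rules for Gaussian data (Gadat et al. (2020)). Average-distance classifiers, which arise below as large-bandwidth limits, were studied in settings of perfect classification by Chan and Hall (2009) and Roy et al. (2022).

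## 2 The Bayes rule and its kernel approximation

### 2.1 Model and benchmark

Data vectors have infinitely many independent components; a finite length would only restrict the choice of features. The $k$th component has density $\phi$ in population $\Pi_1$ and $\phi_k=\phi(\cdot+\nu_k)$ in $\Pi_2$. Both prior probabilities equal $\frac12$, and we observe independent vectors $X_{ji}=(X_{ji1},X_{ji2},\ldots)$ from $\Pi_j$, for $1\le i\le n$ and $j=1,2$. Throughout, $W$ and $W'$ are independent with density $\phi$.

Put $\ell=\log\phi$ and $L_k(x)=\ell(x)-\ell(x+\nu_k)$. The Bayes rule assigns a new vector $Z$ to $\Pi_1$ if
$$S=\sum_{k\ge1}L_k(Z_k)>0.$$

### 2.2 Kernel classifier

Let $K$ be a kernel, and write $\kappa=K/K(0)$ and $\kappa_h(u)=\kappa(u/h)$. Given a finite set $A$ of features and a bandwidth $h>0$, define
$$F_j=\sum_{i=1}^n w_{ji},\qquad w_{ji}=\prod_{k\in A}\kappa_h(Z_k-X_{jik}),$$
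and assign $Z$ to $\Pi_1$ if and only if $F_1>F_2$. This is the rule of Chatterjee and Hall (2009), with the common bandwidth that they recommend. We omit empirical standardisation, since the components already share a scale.

Let $\operatorname{exc}_n(A,h)$ be the error rate of this rule, averaged over the training data, minus the Bayes error rate. Call a sequence $q=q_n\to\infty$ *attainable* if $\operatorname{exc}_n(A_n,h_n)\to0$ for some nonrandom bandwidths $h_n$ and sets $A_n$ of size $q_n$.

We assume that:

(a) $K$ is a continuous, symmetric, log-concave probability density, and $1-\kappa(u)\sim a|u|^\gamma$ as $u\to0$, where $a>0$ and $\gamma\ge1$;

(b) $\phi$ is symmetric, positive and continuously differentiable, $\mathcal I=\int\phi'^2/\phi<\infty$, $E|W|^{4\gamma}<\infty$, and, for a constant $C_0$, $\phi(x)\le C_0\phi(y)$ whenever $|y|\le|x|$;

(c) $|\nu_1|\ge|\nu_2|\ge\cdots$, each $\nu_k$ is nonzero, and $\sum_k\nu_k^2<\infty$.

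Condition (a) holds with $\gamma=2$ for the Epanechnikov, biweight and Gaussian kernels, and with $\gamma=1$ for the triangular and Laplace kernels.

## 3 When smoothing leaves the decision unchanged

### 3.1 Neutral bandwidths and matched densities

Put
$$m_h(x)=E\kappa_h(x-W),\qquad g(x)=E|x-W|^\gamma.$$
To motivate our definitions, imagine replacing $F_j$ by $E(F_j\mid Z)$. The result is the Bayes rule with $\log m_h$ in place of $\ell$. It makes the same decisions as the Bayes rule if
$$\log m_h=\text{const}+\omega\log\phi\quad\text{for some }\omega>0.\tag{3.1}$$
Call such a bandwidth *neutral*, and let $\mathcal H$ be the set of neutral bandwidths.

As $h\to\infty$ we have $\log m_h(x)\sim-ah^{-\gamma}g(x)$. Therefore the limiting form of (3.1) is
$$\log\phi=\text{const}-b\,g\quad\text{for some }b>0.\tag{3.2}$$
If (3.2) holds we say that $\phi$ is *matched* to $K$.

**Proposition 3.1.** *Assume* (a).

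(i) *Up to scale, exactly one density satisfying* (b) *is matched to $K$. It is normal if $\gamma=2$ and logistic if $\gamma=1$.*

(ii) *If $K$ is Lipschitz and compactly supported then, for each $\omega\in(0,1)$, there is an unmatched density that satisfies* (b) *and, for some $h$, satisfies* (3.1).

Both equations are known in other fields. Equation (3.2) describes the equilibrium of an interacting gas, and our uniqueness argument is a one-dimensional form of McCann's (1997) displacement convexity. Equation (3.1) describes solitary waves; for the triangular kernel, those in a chain of beads (English and Pego (2005)). Our existence argument for it is of the type used by Erkip and Ramadan (2017). Appendix A.1 gives the details, including verification of (b).

### 3.2 Examples

Let $K$ have compact support, and let $\phi$ be normal, logistic, or Student's $t$ with more than $4\gamma$ degrees of freedom. Then $\log m_h(x)/\ell(x)\to1$ as $x\to\infty$, so (3.1) would force $m_h\propto\phi$. That is impossible, because convolution increases variance. Hence $\mathcal H$ is empty.

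Next let $\kappa(u)=e^{-|u|}$ and $\phi\propto\operatorname{sech}^\beta$, where $\beta>0$. Here $m_h$ is the unique bounded solution of $m-h^2m''=2h\phi$. For $y=\operatorname{sech}^s$,
$$y-h^2y''=(1-h^2s^2)\operatorname{sech}^s+h^2s(s+1)\operatorname{sech}^{s+2}.$$
Therefore $\mathcal H=\{1/(\beta-2)\}$ if $\beta>2$, and $\mathcal H$ is empty otherwise. The density is matched only in the logistic case, $\beta=2$.

## 4 Theoretical properties

### 4.1 The number of features that can be used

Define
$$v=v_h(W,W')=\frac{\kappa_h(W-W')}{m_h(W)},\qquad D(h)=E(v\log v).$$
Since $E(v\mid W)=1$ and $v$ is not constant, $D(h)$ is a strictly positive Kullback–Leibler divergence.

**Theorem 4.1.** *Assume* (a)–(c), *and let $q\to\infty$.*

(i) *If $\phi$ is matched to $K$, then $q$ is attainable if and only if $q=o(n)$.*

(ii) *If $\phi$ is not matched and $\mathcal H$ is nonempty, then $D_*=\inf_{h\in\mathcal H}D(h)$ lies in $(0,\infty)$. The sequence $q$ is attainable if $\limsup q/\log n<1/D_*$, and is not attainable if $\limsup q/\log n>1/D_*$.*

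(iii) *If $\phi$ is not matched and $\mathcal H$ is empty, then $q$ is attainable if and only if $q=o(\log n)$.*

*In each assertion of attainability we may take $A_n=\{1,\ldots,q\}$.*

Table 1 combines the theorem with the first example in section 3.2.

Table 1: Attainable numbers of features.

| Kernel | Normal data | Logistic data | Student's $t$, more than 8 d.f. |
|---|---|---|---|
| Epanechnikov | $o(n)$ | $o(\log n)$ | $o(\log n)$ |
| Triangular | $o(\log n)$ | $o(n)$ | $o(\log n)$ |

The main work lies in the necessary conditions. They follow from the next result, which also identifies the bandwidths that can succeed.

**Theorem 4.2.** *Assume* (a)–(c). *Suppose that, along a subsequence of values of $n$, $\operatorname{exc}_n(A_n,h_n)\to0$ and $h_n\to h\in[0,\infty]$. Put $q=|A_n|$. Then, along that subsequence, each fixed feature eventually belongs to $A_n$, and:*

(i) *if $h=0$, then $q=o(\log n)$;*

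(ii) *if $0<h<\infty$, then $h\in\mathcal H$ and $\limsup q/\log n\le1/D(h)$;*

(iii) *if $h=\infty$, then $\phi$ is matched and $q=o(n)$.*

Part (i) shows that, for a common bandwidth converging to zero, the restriction $q=o(\log n)$ in Theorem 5.1 of Chatterjee and Hall (2009) is necessary for reaching the Bayes error rate.

The proof does not require $F_j$ to be close to its mean. As in the cavity method of statistical physics, we condition on all but a few features. The others then enter only through weights on the training data, and our bounds hold whatever those weights are.

### 4.2 The convergence rate is polynomial for the matched density and at best logarithmic for every other

Put $\tau_q^2=\sum_{k>q}\nu_k^2$.

**Theorem 4.3.** *Assume* (a)–(c). *There are positive constants $c$ and $C$, not depending on $n$ or $q$, such that:*

(i) *if $\phi$ is matched then, for all $n$ and all $q\ge2$,*
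$$\limsup_{h\to\infty}\operatorname{exc}_n(\{1,\ldots,q\},h)\le C\,(q/n+\tau_q^2);$$

(ii) *if $\phi$ is not matched then, for all large $n$,*
$$\inf_{A,h}\operatorname{exc}_n(A,h)\ge c\,\tau^2_{\lfloor C\log n\rfloor}.$$

For example, let $|\nu_k|\asymp k^{-\alpha}$ with $\alpha>\frac12$. For normal data the Epanechnikov kernel achieves excess error $O(n^{-(2\alpha-1)/(2\alpha)})$, whereas the triangular kernel cannot improve on the order $(\log n)^{-(2\alpha-1)}$. For logistic data the roles of the two kernels are reversed.

By conditioning, the lower bound also holds when $A$ and $h$ are chosen in any way from an independent sample. We do not treat selection from the training sample itself, separate bandwidths for separate features, or the boundary case in Theorem 4.1(ii).

## Appendix A

Below, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

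### A.1. *Proof of Proposition 3.1*

*Part (i).* Changing scale multiplies $b$ by an arbitrary positive factor, so take $b=1$. Consider
$$\mathcal J(\phi)=\int\phi\log\phi+\tfrac12E|W-W'|^\gamma$$
for symmetric densities. Up to a constant, it equals the Kullback–Leibler divergence of $\phi$ from $\frac18e^{-|x|/4}$, plus
$$\tfrac14E\big(|W-W'|^\gamma+|W+W'|^\gamma-|W|\big).$$
The divergence has weakly compact sublevel sets. The last integrand is continuous and at least $2|W|^\gamma-|W|$, so its expectation is weakly lower semicontinuous. Hence a minimiser $\phi$ exists, and $E|W|^\gamma<\infty$.

Let $\tilde\phi\propto e^{-g}$. By convexity of $\int\phi\log\phi$,
$$\mathcal J\{(1-t)\phi+t\tilde\phi\}\le\mathcal J(\phi)-t\int\phi\log(\phi/\tilde\phi)+O(t^2),$$
and so $\phi=\tilde\phi$. The function $g$ is even, convex and continuously differentiable, with $g(x)\ge|x|^\gamma$ and $|g'(x)|\le C(1+|x|)^{\gamma-1}$. Therefore (b) holds.

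For uniqueness, let $Q_1$ and $Q_2$ be the quantile functions of two solutions. Put $y_j=1/Q_j'$ and $\chi(x)=\gamma\operatorname{sgn}(x)|x|^{\gamma-1}$. By (3.2),
$$y_j'(u)=-\int_0^1\chi\{Q_j(u)-Q_j(s)\}\,ds.$$
Since $\chi$ is odd and nondecreasing, symmetrising in $u$ and $s$ gives $\int(y_1-y_2)'(Q_1-Q_2)\le0$. Now integrate by parts. The boundary terms vanish, because $y_j(u)\le(\mathcal Iu)^{1/2}$ and $Q_j(u)=o(u^{-1/2})$ as $u\to0$, and symmetrically at 1. We obtain $\int(Q_1'-Q_2')^2/(Q_1'Q_2')\le0$, whence $Q_1=Q_2$ by symmetry.

If $\gamma=2$ then $g(x)=x^2+\text{const}$, which gives the normal density. If $\gamma=1$ then $g'=2\Phi-1$, where $\Phi$ is the distribution function of $W$. The logistic density $\phi=\Phi(1-\Phi)$ satisfies $\ell'=-g'$.

*Part (ii).* Take the support of $K$ to be $[-1,1]$, and put $r=1+\omega$. Maximise $\iint f(x)f(y)\kappa(x-y)\,dx\,dy$ subject to $\|f\|_r=1$. By Riesz's rearrangement inequality we may take $f$ nonnegative, even and nonincreasing in $|x|$. Then $f(x)\le|x|^{-1/r}$, and the double integral is finite for this envelope since $1<r<2$. Helly's theorem and dominated convergence yield a maximiser.

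Its Euler equation is $\kappa*f=\lambda f^\omega$ with $\lambda>0$. Hence $f$ is continuous. Its zero set is open as well as closed, so $f$ is positive, and it is then continuously differentiable.

For $x\ge1$ the Euler equation gives
$$c\,f(x-\tfrac12)\le f(x)^\omega\le C f(x-1).$$
The upper bound implies that $f$ decays doubly exponentially. The lower bound, used twice, gives $f(x-1)\le Cf(x)^{\omega^2}$ for $x\ge2$. Therefore
$$|f'/f|\le C\,|\kappa'*f|/f^\omega\le Cf^{\omega^2-\omega},$$
and $f'^2/f\le Cf^{1/2}$. Thus $\phi=f/\int f$ satisfies (b), and (3.1) holds with $h=1$. It is not matched, since (3.2) entails $-\ell(x)=O(|x|^\gamma)$. $\square$

### A.2. *Preliminaries and two lemmas*

From now on, $P$ and $E$ refer to the case where $Z$ comes from $\Pi_1$. Put $H_k^2=\int(\phi^{1/2}-\phi_k^{1/2})^2$. Then
$$c\,\nu_k^2\le H_k^2\le\tfrac14\mathcal I\nu_k^2,\tag{A.1}$$
by Fatou's lemma and the Cauchy–Schwarz inequality respectively. Since $\sum H_k^2<\infty$, Kakutani's (1948) theorem shows that $\Pi_1$ and $\Pi_2$ are equivalent, that $S$ converges almost surely, and that $d\Pi_2/d\Pi_1=e^{-S}$. Hence
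$$\operatorname{exc}_n=\tfrac12E\{|1-e^{-S}|\,1(\mathcal M)\},\qquad \mathcal M=\{S>0,F_1\le F_2\}\cup\{S<0,F_1>F_2\}.\tag{A.2}$$
In particular, $\operatorname{exc}_n\to0$ if and only if $P(\mathcal M)\to0$.

For finite $B$, write $S_B(z)=\sum_{k\in B}L_k(z_k)$ and $R_B=S-S_B(Z)$. We use three facts.

First, $L_k(-x-\nu_k)=-L_k(x)$. Reflecting all vectors by $x\mapsto-x-\nu$, and interchanging the two samples, exchanges the populations, swaps $F_1$ and $F_2$, and changes the signs of $S_B$ and $R_B$. We call this *reflection*. No $L_k$ vanishes identically, so we may fix $d>0$ such that the ranges of $L_1$ and $L_2$ both contain $[-2d,2d]$.

Secondly, $P(|R_B|<\epsilon)>0$ for each $\epsilon>0$. This holds because the series converges and $L_k(-\nu_k/2)=0$ for each $k$.

Thirdly, $R_B$ has no atoms. By a theorem of Lévy (1931), a convergent series of independent variables has an atom only if the product of the largest atomic masses of its terms is positive. Here those masses are eventually bounded away from 1, since $L_k(W)/\nu_k$ converges to the nondegenerate variable $-\ell'(W)$.

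**Lemma 1.** *Let $\psi$ be even and continuously differentiable. Put $G_k(x)=\psi(x)-\psi(x+\nu_k)$ and $G_B(z)=\sum_{k\in B}G_k(z_k)$. Suppose that, for every $B=\{1,2,k\}$ with $k\ge3$,*
$$S_B(z)>0>S_B(z')\quad\text{implies}\quad G_B(z)\ge G_B(z').\tag{A.3}$$
*Then $\psi'$ is a constant multiple of $\ell'$.*

*Proof.* Taking $z'=-z-\nu$ shows that $G_B\ge0$ where $S_B>0$, and $G_B\le0$ where $S_B<0$. Therefore $G_B$ vanishes at each zero of $S_B$ for which $L_1'(z_1)\ne0$.

Choose $y_1$ with $|L_1(y_1)|<2d$ and $L_1'(y_1)\ne0$, and $y_2$ with $L_2(y_2)=-L_1(y_1)$. The zero $(y_1,y_2,-\nu_k/2)$ gives $G_1(y_1)+G_2(y_2)=0$.

Fix $x$. For large $k$ the inverse function theorem provides a zero $(y_1+t_k,y_2,x)$ of $S_B$, with $t_k/\nu_k\to\ell'(x)/L_1'(y_1)$. Consequently
$$G_1(y_1+t_k)-G_1(y_1)=\psi(x+\nu_k)-\psi(x).$$
Dividing by $\nu_k$ and letting $k\to\infty$ gives $\psi'(x)=\ell'(x)\,G_1'(y_1)/L_1'(y_1)$. $\square$

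**Lemma 2.** *Let $1\in A$ and $|A|=q$. Put $\rho_i=w_{1i}/F_1$, with $\rho_i=0$ if $F_1=0$. For each bounded measurable $f\ge0$,*
$$E\sum_i\rho_if(Z_1,X_{1i1})\le q^{-1}\log n+\log Ee^{f(W,W')}.$$

*Proof.* The columns $(Z_k,X_{11k},\ldots,X_{1nk})$, for $k\in A$, are independent and identically distributed, and each $\rho_i$ is a symmetric function of them. The left-hand side therefore equals
$$q^{-1}E\sum_i\rho_i\sum_{k\in A}f(Z_k,X_{1ik})\le q^{-1}E\log\sum_i\exp\Big\{\sum_{k\in A}f(Z_k,X_{1ik})\Big\}.$$
Now apply Jensen's inequality. $\square$

### A.3. *Proof of Theorem 4.2*

If $k\notin A_n$ then the decision does not involve $Z_k$. When $|R_{\{k\}}|$ is sufficiently small, $S$ takes each sign with probability bounded below, conditional on everything except $Z_k$. This would keep $P(\mathcal M)$ away from zero. Hence each $k$ eventually lies in $A_n$.

Fix a finite set $B$ containing 1. Let $\mathcal F$ be generated by all components outside $B$, of both $Z$ and the training data. Define
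$$u_{ji}=\prod_{k\in A_n\setminus B}\kappa_{h_n}(Z_k-X_{jik}),\qquad U_j=\sum_iu_{ji},\qquad Q^2=\sum_{j,i}u_{ji}^2,$$
and, for $z\in\mathbb R^B$,
$$Y_{ji}(z)=\prod_{k\in B}\kappa_{h_n}(z_k-X_{jik}),\qquad F_j(z)=\sum_iu_{ji}Y_{ji}(z).$$
The variables $Y_{ji}(z)$ lie in $[0,1]$, and are independent of one another and of $\mathcal F$.

*Step 1: The case $h=0$.* Take $B=\{1\}$ and $\mathcal E=\{|R_B|<d,\ U_2\ge U_1\}$. By reflection,
$$P(|R_B|<d,\ U_1\ge U_2)=E\{e^{-R_B}1(\mathcal E)\}\le e^dP(\mathcal E),$$
so $P(\mathcal E)$ is bounded below. Let $J$ be a nondegenerate compact interval on which $L_1>d$, and put $\mathcal E'=\mathcal E\cap\{Z_1\in J\}$. Then $S>0$ on $\mathcal E'$, and $P(\mathcal E')\ge\theta$ for a constant $\theta>0$.

Fix $\delta\in(0,1)$, and condition on $\mathcal F$, $Z_1$ and the first sample. On $\mathcal E'$ the variable $\sum_iu_{2i}1(|Z_1-X_{2i1}|\le\delta)$ is at most $U_2$, and has conditional mean at least $2c_\delta U_2$ for some $c_\delta>0$. Thus $F_2\ge c_\delta U_2\kappa_{h_n}(\delta)$ with conditional probability at least $c_\delta$. Since $P(\mathcal M)\to0$, it follows that on $\mathcal E'$, apart from an event of probability $o(1)$,
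$$F_1>c_\delta U_2\kappa_{h_n}(\delta)\ge c_\delta U_1\kappa_{h_n}(\delta).$$

Log-concavity gives $\kappa(2u)\le\kappa(u)^2$. Hence the data with $|Z_1-X_{1i1}|>2\delta$ contribute at most $U_1\kappa_{h_n}(\delta)^2=o(F_1)$ to $F_1$. Therefore
$$\liminf E\sum_i\rho_i1(|Z_1-X_{1i1}|\le2\delta)\ge\theta.$$
Lemma 2, with $f(z,x)=\log(1/\delta)\,1(|z-x|\le2\delta)$, now gives
$$\liminf q^{-1}\log n\ge\theta\log(1/\delta)-\log(1+4\sup\phi).$$
Letting $\delta\to0$ proves (i).

*Step 2: The equations (3.1) and (3.2).* If $0<h<\infty$, put $a_n=1$ and $\psi=\log m_h$. If $h=\infty$, put $a_n=ah_n^{-\gamma}$ and $\psi=-g$. In both cases $\psi$ is even and continuously differentiable.

Write $M_j(z)=EY_{j1}(z)$. For large $n$, uniformly in $z$ in any compact set $\mathcal C$,
$$M_j\ge c,\quad\operatorname{var}Y_{j1}\ge ca_n^2,\quad E(1-Y_{j1})^4\le Ca_n^4,\quad a_n^{-1}\log(M_1/M_2)\to G_B.\tag{A.4}$$
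For finite $h$ this follows by continuity. For $h=\infty$ it follows from
$$\{1-Y_{j1}(z)\}/a_n\to\sum_{k\in B}|z_k-X_{j1k}|^\gamma.$$
This convergence holds in $L_4$, uniformly on $\mathcal C$, because $1-\kappa(u)\le C|u|^\gamma$ and $E|W|^{4\gamma}<\infty$.

Given $\mathcal F$, the variable $F_1(z)-F_2(z)$ has mean
$$\Delta(z)=U_1M_1(z)-U_2M_2(z),$$
variance at least $ca_n^2Q^2$, and fourth central moment at most $Ca_n^4Q^4$. By Hölder's inequality, the positive and negative parts of its deviation from $\Delta(z)$ each have mean at least $ca_nQ$. The Paley–Zygmund inequality then gives $c_0=c_0(\mathcal C)>0$ such that
$$P\{F_1(z)\le F_2(z)\mid\mathcal F\}\ge c_0\quad\text{if }\Delta(z)\le c_0a_nQ,$$
$$P\{F_1(z)>F_2(z)\mid\mathcal F\}\ge c_0\quad\text{if }\Delta(z)>-c_0a_nQ.$$
Both statements are also valid when $Q=0$.

Pass to a subsequence along which $P(\mathcal M\mid Z_B=z)\to0$ for almost every $z$, where $Z_B=(Z_k)_{k\in B}$. Call those points *regular*. For each regular $z\in\mathcal C$, with probability tending to 1,
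$$\begin{aligned}S_B(z)+R_B>0&\ \Rightarrow\ \Delta(z)>c_0a_nQ,\\ S_B(z)+R_B<0&\ \Rightarrow\ \Delta(z)\le-c_0a_nQ.\end{aligned}\tag{A.5}$$

Let $z,z'$ be regular, with $S_B(z)>0>S_B(z')$. With a fixed positive probability $R_B$ is too small to alter either sign. So, for each large $n$, there is an outcome for which $\Delta(z)>0\ge\Delta(z')$. For that outcome $U_1,U_2>0$ and
$$M_1(z)/M_2(z)>U_2/U_1\ge M_1(z')/M_2(z').$$
The outer terms are nonrandom, so (A.4) gives $G_B(z)\ge G_B(z')$. By continuity, (A.3) holds for all $z,z'$.

Lemma 1 now shows that $\psi=\text{const}+\omega\ell$. Here $\omega>0$, because $\psi$ and $\ell$ both tend to $-\infty$. This is (3.1) if $h<\infty$, and (3.2) if $h=\infty$.

*Step 3: The bound on $q$ when $0<h<\infty$.* We may suppose that $q/\log n\to\lambda\in(0,\infty]$. Take $B=\{1,\ldots,m\}$, and let $\mathcal C$ be a closed ball whose interior contains points with $S_B<-d$ and points with $S_B>d$. Given $\eta>0$, choose a finite chain of regular points in $\mathcal C$, with steps of length at most $\eta$, leading from the first region to the second.

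Suppose $|R_B|<d$. Since $R_B$ has no atoms, almost surely some neighbours $z',z$ in the chain satisfy
$$S_B(z')+R_B<0<S_B(z)+R_B.$$
Apply (A.5) at all points of the chain. Apart from an event of probability $o(1)$, we have $\Delta(z)>0$, so that $U_1>0$ and $U_2\le CU_1$. We also have
$$2c_0Q\le\Delta(z)-\Delta(z')\le C\eta\,(U_1+U_2),$$
using $|m_{h_n}'|\le\int|\phi'|<\infty$. The constants do not depend on $\eta$. Hence $Q/U_1\to0$ in probability on $\{|R_B|<d\}$.

Let $f\ge0$ be bounded. Given $\mathcal F$ and $Z$, the averages of $Y_{1i}(Z_B)$ and of $Y_{1i}(Z_B)f(Z_1,X_{1i1})$, with weights $u_{1i}/U_1$, have variances at most $CQ^2/U_1^2$. Taking their ratio, we deduce that on $\{|R_B|<d\}$,
$$\sum_i\rho_if(Z_1,X_{1i1})\to E\{v_h(W,W')f(W,W')\mid W=Z_1\}$$
in probability. As $R_B$ is independent of $Z_1$, Lemma 2 gives
$$P(|R_B|<d)\,E(vf)-\log Ee^f\le1/\lambda.$$
Let $m\to\infty$, so that the probability tends to 1. By the Donsker–Varadhan variational formula, the supremum of $E(vf)-\log Ee^f$ over bounded $f\ge0$ equals $E(v\log v)$. Therefore $D(h)\le1/\lambda$, proving (ii).

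*Step 4: The bound on $q$ when $h=\infty$.* Suppose $q\ge\epsilon n$ along a subsequence. We shall perturb the first sample in a way that cannot be detected reliably, but that reverses the decision.

Take $B=\{1\}$, $\mathcal E=\{|R_B|<d\}$ and $\theta=P(\mathcal E)$. Choose regular $z,z'$ with $L_1(z)>d$ and $L_1(z')<-d$. On $\mathcal E$, apart from an event of probability $o(1)$,
$$F_1(z)>F_2(z),\qquad F_1(z')\le F_2(z').\tag{A.6}$$

Fix $0<r<r'$. Independently for each $i$, select $k=k(i)$ uniformly from $A_n\setminus\{1\}$. Call $i$ *active* if $|Z_k|\le r$ and $|Z_k-X_{1ik}|\le r$. In that case replace $X_{1ik}$ by a draw from $\phi$ conditioned to lie further than $r'$ from $Z_k$. Use an asterisk for perturbed quantities.

Given $Z$, the perturbed vectors are independent. Each has likelihood ratio $(q-1)^{-1}\sum_k\zeta_k(X_{1ik})$ with respect to $\Pi_1$, where the $\zeta_k$ have mean 1 and are bounded by a constant depending only on $r$, $r'$ and $\phi$. The likelihood ratio for the whole sample therefore has second moment at most
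$$\{1+C/(q-1)\}^n=O(1).$$
By the Cauchy–Schwarz inequality, events of vanishing probability still have vanishing probability after perturbation. Hence
$$P[\mathcal E\cap\{F_1^*(z)\le F_2(z)\}]\to0.\tag{A.7}$$

Let $N$ be the proportion of $U_1$ carried by inactive indices, with $N=0$ if $U_1=0$. For each $k$, the factor $\kappa_{h_n}(Z_k-X_{1ik})$ is nonincreasing in $|Z_k-X_{1ik}|$. Deleting it from the weights can therefore only increase the proportion of weight on indices with $|Z_k-X_{1ik}|>r$. The remaining weights are independent of column $k$. Thus
$$EN\le P(|W|>r)+P(|W-W'|>r).$$
Choose $r$ so large that $P(N>\frac12)\le\theta/4$.

Each active weight is multiplied by at most
$$\kappa_{h_n}(r')/\kappa_{h_n}(r)=1-a_n\{r'^\gamma-r^\gamma+o(1)\}.$$
So, when $N\le\frac12$ and $n$ is large,
$$F_1^*(z)\le U_1^*\le(1-\Lambda a_n)U_1,\qquad\Lambda=(r'^\gamma-r^\gamma)/3.$$

By (A.4) and Markov's inequality there is a constant $C_1$, not depending on $r'$, such that with probability at least $1-\theta/4$,
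$$F_1(z')\ge(1-C_1a_n)U_1,\qquad F_2(z)\ge(1-C_1a_n)U_2.$$
If (A.6) also holds then $U_2\ge F_2(z')\ge F_1(z')$, and so $F_2(z)\ge(1-2C_1a_n)U_1$.

Choose $r'$ so that $\Lambda\ge2C_1$. The probability in (A.7) is then at least $\theta/2-o(1)$. This contradiction proves (iii). $\square$

### A.4. *Proof of Theorem 4.1*

*Step 1: Bounds on $D(h)$.* Choose $u_0>0$ with $\kappa(u_0)\ge\frac12$, and partition the line into intervals of length $u_0h$. Then $m_h(W)$ is at least half the probability of the interval containing $W$. An integer-valued variable $N$ has entropy at most $C+\log(1+E|N|)$, and so
$$D(h)\le E\{-\log m_h(W)\}\le C+\log^+(1/h).\tag{A.8}$$

Suppose $\mathcal H$ is unbounded. For $h\in\mathcal H$ the function $\{\log m_h-\log m_h(0)\}/(ah^{-\gamma})$ is a positive multiple of $\ell-\ell(0)$. As $h\to\infty$ it converges to the nonconstant function $g(0)-g$, and so $\phi$ is matched. Thus $\mathcal H$ is bounded in case (ii).

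For bounded $h$ we have $m_h(x)\ge ch$ when $|x|\le1$, and $\kappa_h(u)\le Ch/|u|$. Hence $P(v\le\frac12)$ is bounded below, and so is $D(h)=E(v\log v-v+1)$. Therefore $0<D_*<\infty$.

All the necessary conditions now follow from Theorem 4.2, on passing to subsequences along which $h_n$ converges in $[0,\infty]$. Sufficiency in (i) follows from Theorem 4.3(i), which is proved independently in Appendix A.5.

For the remaining assertions take $A_n=\{1,\ldots,q\}$. In case (ii), fix $h\in\mathcal H$ with $\limsup qD(h)/\log n<1$. In case (iii), let $h\to0$ so slowly that $q\log(1/h)=o(\log n)$.

*Step 2: Replacing $F_j$ by its conditional mean.* We use a truncation argument from importance sampling; compare Chatterjee and Diaconis (2018). Given $Z$, the variables $V_i=w_{1i}/\prod_{k\le q}m_h(Z_k)$ are independent and identically distributed with mean 1. For each $t>0$,
$$E\Big|n^{-1}\sum_iV_i-1\Big|\le(t/n)^{1/2}+2E\{V_11(V_1>t)\}.$$

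The last expectation is the probability that $\xi_1+\cdots+\xi_q>\log t$, where the $\xi_k$ are independent copies of $\log v$ under the law with density $v_h(x,y)\phi(x)\phi(y)$. Under that law $W$ still has density $\phi$, $\log v\le-\log m_h(W)$, and $\log v$ has mean $D(h)$.

In case (ii), take $t=n^{1-\epsilon}$ with $\epsilon$ small, and apply the law of large numbers. In case (iii), take $t=n^{1/2}$, and apply (A.8) and Markov's inequality. In both cases $n^{-1}\sum_iV_i\to1$ in probability.

Reflection, together with the equivalence of $\Pi_1$ and $\Pi_2$, gives the corresponding result for $F_2$. Therefore
$$\log(F_1/F_2)=\sum_{k\le q}L_k^h(Z_k)+o_p(1),\qquad L_k^h(x)=\log\frac{m_h(x)}{m_h(x+\nu_k)}.$$
In case (ii) we have $L_k^h=\omega L_k$. The sum then converges to $\omega S$, and $P(\mathcal M)\to0$.

*Step 3: Removing the smoothing in case (iii).* Let $\mu=m_h/\int m_h$ and $\mu_k=\mu(\cdot+\nu_k)$. For $h\le1$ we have $\phi\le C\mu$. Indeed, for $x\ge u_0$, condition (b) gives
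$$\mu(x)\ge\int_0^{u_0}K(u)\phi(x-hu)\,du\ge c\,\phi(x),$$
and for $|x|\le u_0$ the bound follows from positivity and continuity.

Put $T_k=\tanh(L_k^h/2)=(\mu-\mu_k)/(\mu+\mu_k)$. Convolution does not increase Hellinger distance, so by (A.1),
$$\int(\phi+\phi_k)T_k^2\le C\int\frac{(\mu-\mu_k)^2}{\mu+\mu_k}\le C\nu_k^2.$$
By reflection and the Cauchy–Schwarz inequality,
$$|ET_k(W)|=\tfrac12\Big|\int(\phi-\phi_k)T_k\Big|\le C\nu_k^2.\tag{A.9}$$

Also, $|L_k^h-2T_k|\le T_k^2$ when $|T_k|\le\frac12$. These bounds show that $\sum_{m<k\le q}L_k^h(Z_k)\to0$ in probability as $m\to\infty$, uniformly in $q$ and in $h\le1$. For fixed $k$, $L_k^h\to L_k$ pointwise as $h\to0$. Hence $\log(F_1/F_2)\to S$ in probability, and again $P(\mathcal M)\to0$. $\square$

### A.5. *Proof of Theorem 4.3*

*Part (i).* Fix the data and let $h\to\infty$. Then $b(F_1-F_2)/(nah^{-\gamma})$ converges to
$$\hat S=\frac bn\sum_{i=1}^n\sum_{k\le q}\big(|Z_k-X_{2ik}|^\gamma-|Z_k-X_{1ik}|^\gamma\big).$$
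By (3.2), $E(\hat S\mid Z)=\sum_{k\le q}L_k(Z_k)$. If $|\hat S-S|<|S|$ then $\mathcal M$ fails for all large $h$. Using (A.2), Fatou's lemma, the bound $|1-e^{-s}|\le\frac12|s|(1+e^{-s})$ and reflection, we obtain
$$\limsup_{h\to\infty}\operatorname{exc}_n\le\tfrac12E\{|S|\,1(|S|\le|\hat S-S|)\}.\tag{A.10}$$

We have $|L_k(x)|\le C|\nu_k|(1+|x|)^{\gamma-1}$. Hence $EL_k(W)^2\le C\nu_k^2$ and, as at (A.9), $|EL_k(W)|\le C\nu_k^2$. Write $\hat S-S=N_1+N_2$, where $N_1$ is the contribution of feature 1 to $\hat S-E(\hat S\mid Z)$. Then
$$EN_1^2+EN_2^2\le C(q/n+\tau_q^2).$$
Moreover, $N_1$ does not involve $Z_2$, and $N_2$ does not involve $Z_1$.

For $k=1,2$, the derivative $L_k'(x)=b\{g'(x+\nu_k)-g'(x)\}$ has constant sign and satisfies $|L_k'|\ge c\phi$. If $\gamma=1$, this holds because $g'=2\Phi-1$ and $\ell$ is Lipschitz. If $\gamma>1$, restricting the expectation that defines $g'(x+\nu_k)-g'(x)$ to $|W|\le1$ gives $|L_k'(x)|\ge c/(1+|x|)$, which suffices. Thus $L_1(Z_1)$ and $L_2(Z_2)$ have bounded densities.

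Integrating first over $Z_2$ when $j=1$, and over $Z_1$ when $j=2$, we find that
$$E\{|S|\,1(|S|\le2|N_j|)\}\le C\,EN_j^2.$$
Together with (A.10), this proves (i).

*Part (ii).* We first bound the cost of omitting features. By (A.1),
$$E(1-e^{-R_A/2})^2=2\Big\{1-\prod_{k\notin A}(1-\tfrac12H_k^2)\Big\}\asymp\sum_{k\notin A}\nu_k^2.\tag{A.11}$$
Hence, for a sufficiently large fixed $m$ and all $A\supseteq\{1,\ldots,m\}$, the variable $S_A(Z)-L_1(Z_1)=R_{\{1\}}-R_A$ lies in $(-d,d)$ with probability bounded below.

The function $L_1$ is Lipschitz on a compact interval whose image contains $[-2d,2d]$. So the law of $L_1(Z_1)$ dominates a positive multiple of Lebesgue measure on $[-2d,2d]$. Consequently the law of $S_A(Z)$ does the same on $[-d,d]$, uniformly in such $A$.

No classifier based on $A$ improves on the rule given by the sign of $S_A(Z)$. For every real $t$, direct integration gives
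$$\int_{-d}^d|1-e^{-s-t}|\,1\{s(s+t)<0\}\,ds\ge c\,(1-e^{-t/2})^2.$$
Since $S_A(Z)$ and $R_A$ are independent, (A.11) and the analogue of (A.2) for that rule imply that
$$\operatorname{exc}_n(A,h)\ge c\sum_{k\notin A}\nu_k^2\ge c\,\tau_{|A|}^2\quad\text{whenever }A\supseteq\{1,\ldots,m\}.\tag{A.12}$$

Fix $C>1/D_*$, or any $C>0$ if $\mathcal H$ is empty. If (ii) failed, then along a subsequence we would have $\operatorname{exc}_n(A_n,h_n)=o(\tau^2_{\lfloor C\log n\rfloor})$, with $h_n$ converging in $[0,\infty]$. Because $\phi$ is not matched, Theorem 4.2 would give $A_n\supseteq\{1,\ldots,m\}$ and $|A_n|\le C\log n$ for all large $n$ in that subsequence. This contradicts (A.12). $\square$
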